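# The voltage band required for plug-and-play optimal operation of DC microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DC microgrids with RLC dynamics and constant impedance and current loads, under finite-dimensional time-invariant controllers that measure the voltages and currents of the generation units. We call a controller plug-and-play if it globally stabilizes a unique steady state on every such grid, with or without load buses. We ask when it can also deliver a prescribed dispatch, such as the equilibrium of a trading game, inside a voltage band. This is required on every grid that can carry the dispatch across the band within given limits on the voltage drops. We prove that it is possible if and only if the width of the band is at least the earth mover's length of the curve of participation factors, plus two end terms. Necessity covers centralized and nonlinear controllers. A distributed controller attains the bound for all positive gains, without knowing the lines or the loads. For $n$ units in merit order and a uniform drop limit, the band must be $n+1$ times as wide as when the grid is known.

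## I. Introduction

A DC microgrid should divide its demand among its distributed generation units (DGUs) as the market prescribes, keep its voltages within limits, and remain stable when lines and loads change. Fu, Cucuzzella, Cenedese, Yu and Scherpen [1] describe the market as an aggregative game and couple a distributed solver to the grid through a passive interconnection. Their solver is built from the line resistances and the loads, and their analysis needs a sufficiently fast estimator. This raises the question of whether a passive design can reach the market equilibrium without a grid model and without time-scale separation.

Existing designs meet some of these requirements. Passivity gives network-independent stability for proportional current sharing [2] and for quadratic costs without capacity limits [3]. In both cases the dispatch is an affine function of the demand. Voltage containment with approximate sharing is obtained in [4] under time-scale separation. Convex costs with capacity limits are treated in [5], where stability is local and depends on the network. Limitations are known for decentralized load sharing [6] and at singular power flows [5]. To our knowledge, none of these works determines what network-independent control can achieve.

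We answer this question for the model of Section II with three results.

1. The steady-state characteristics of plug-and-play controllers are exactly the maximal monotone relations (Theorem 1).
2. Exact plug-and-play dispatch is possible precisely when the voltage band has width at least an explicit number $W^*$. In that case a distributed controller achieves it (Theorem 2).
3. For equal units in merit order, a uniform drop limit and a range of narrower bands, communication reduces the worst-case dispatch error by at most a constant factor (Theorem 3).

Theorem 1 is a steady-state converse of the passivity theorem. Earlier converses concern linear systems [7] or assume a finite closed-loop gain against all passive environments [8]. Here only asymptotic stability is assumed, and the environments are DC grids. The proof uses slow variation, averaging and Ważewski's principle [9], [10]. The controller borrows the virtual copy of the grid and the proportional-integral consensus from [1]. For merit order, spacing voltage thresholds by the line drops is the idea of DC bus signaling [11].

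Section II gives the model and the objective. Section III derives the necessary conditions, and Section IV constructs the controller. Section V contains case studies, and Section VI concludes.

**Notations:** $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms, and $|x|_G^2=x^\top Gx$. The vector of ones is $\mathbf 1$, the unit vectors are $e_i$, and $[x]_+=\max\{x,0\}$ entrywise. The extreme entries of $V$ are $\max V$ and $\min V$. We write $\partial$ for the convex subdifferential and $N_S$ for the normal cone of $S$. Following the generator sign convention, a set of pairs $(V,I)$ is *monotone* if $\langle V-V',I-I'\rangle\le0$ for any two of its elements.

## II. Model description

Fix $n\ge2$ DGUs with filter inductances $L$ and resistances $R$. A *grid* is a connected network consisting of the $n$ DGU buses and any finite number of load buses. Its dynamics are

$$
\begin{aligned}
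L\dot I&=u-RI-V,\\
C\dot v&=P^\top I+B_gI_l-Z_L^{-1}v-I_L,\\
L_l\dot I_l&=-R_lI_l-B_g^\top v .
\end{aligned}\tag{1}
$$

Here $v$ collects the bus voltages, $V=Pv$ those of the DGU buses, and $B_g$ is the incidence matrix. The matrices $C,Z_L,L_l,R_l$ are arbitrary positive diagonal matrices. The net loads $I_L$ are constants of either sign. This is the model of [1] with load buses allowed.

At steady state, $V$ determines $v$ and $I_l$, and eliminating them gives

$$I=GV+d.\tag{2}$$

The matrix $G$ is symmetric positive definite, its off-diagonal entries are nonpositive, and $G\mathbf 1>0$. Without load buses, $d=I_L$.

A *controller* is a finite-dimensional system

$$u=h(\xi,I,V),\qquad \dot\xi\in F(\xi,I,V)-A(\xi),\tag{3}$$

where $h,F$ are locally Lipschitz and $A$ is a maximal monotone operator. This covers smooth, projected and subgradient dynamics, centralized or not. The closed-loop state space is closed and convex, and solutions exist locally and are unique [12]. By Grönwall's inequality, they depend continuously on the initial state and on the load signal over bounded time intervals.

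**Definition 1 (Plug-and-play controller).** A controller is *plug-and-play* if, for every grid, the closed-loop equilibria form a nonempty, compact, globally asymptotically stable set on which $(V,I)$ is constant. This pair is the *steady state*.

The *characteristic* of a controller is the set $\mathcal M$ of pairs $(V,I)$ such that $h(\xi,I,V)=V+RI$ and $F(\xi,I,V)\in A(\xi)$ for some $\xi$. It does not depend on the grid. The steady state is the point of $\mathcal M$ that satisfies (2).

**Definition 2 (Dispatch path).** A *dispatch path* is a continuous map $\sigma:S\to\mathbb R^n$, on a nondegenerate compact interval $S$, with $\mathbf 1^\top\sigma(s)=s$.

**Remark 1.** As in the market part of [1], let DGU $i$ minimize $c_i(I_i)-(l-p_r\mathbf 1^\top I)V_i^rI_i$, where $p_r,V_i^r>0$. Allow any convex $c_i:\mathbb R\to\mathbb R$, and impose capacity limits and the shared constraint $\mathbf 1^\top I=s$. The conditions for a normalized Nash equilibrium with weights $r_i>0$ are the optimality conditions for minimizing

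$$\sum_i r_i\big[c_i(I_i)+\tfrac12p_rV_i^rI_i^2-(l-p_rs)V_i^rI_i\big]$$

under the same constraints. By strict convexity the minimizer is unique and continuous in $s$, so every choice of weights gives a dispatch path. The penalties that [1] also places on $u$, $V$ and $I_l$ are not included.

The voltage band is $[V^{\min},V^{\max}]$, of width $W$. Limits on the voltage drops are given by a connected graph $\mathcal G$ on the DGUs, with incidence matrix $B$ and edge lengths $\Delta_k>0$:

$$Y=\{V:\ |(B^\top V)_k|\le\Delta_k\text{ for all }k\}.$$

Symmetric line-current limits, as in the example of [1], give $\Delta_k=R_{l,k}I_{l,k}^{\max}$. In general, $\mathcal G$ need not be the electrical graph.

**Definition 3 (Admissible grid).** Let $V(s)=G^{-1}(\sigma(s)-d)$. A grid is *admissible* if there are $s_-\le s_+$ in $S$ such that

$$V(s)\in Y\ \text{ on }[s_-,s_+],\qquad \min V(s_-)\le V^{\min},\qquad \max V(s_+)\ge V^{\max}.$$

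In other words, the voltage profile can be moved across the band without leaving the dispatch path or violating a drop limit.

**Objective.** On every admissible grid, the steady state satisfies $I\in\sigma(S)$ and $V\in[V^{\min},V^{\max}]^n$.

If the grid is known, it suffices that $W$ be at least the weighted diameter of $\mathcal G$. Indeed, by continuity some $V(s)\in Y$ is then centered in the band, and the constant input $u=V(s)+R\sigma(s)$ stabilizes it.

## III. Problem analysis

We first show that a plug-and-play controller follows slowly varying loads.

**Proposition 1.** Fix a plug-and-play controller and a grid without load buses, and regard $d$ as a parameter. Let $\mathcal X(d)$ be the equilibrium set and $\mathcal V(d)$ the steady-state voltage. Then $\mathcal V$ is continuous. Moreover, for every compact $D$ and $\eta>0$ there is $\rho>0$ such that a solution starting in $\mathcal X(d(0))$ satisfies $|V(t)-\mathcal V(d(t))|\le\eta$ for as long as $d(t)\in D$ and $|\dot d|\le\rho$.

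*Proof.* A globally asymptotically stable compact set attracts compact sets uniformly. Fix $\bar d$ and $r>0$. Choose $r'<r/2$ such that, under the load $\bar d$, solutions starting within $r'$ of $\mathcal X(\bar d)$ stay within $r/2$. At some common time they are all within $r'/2$. Continuous dependence and iteration give $\delta>0$ with the following property:

$(\ast)$ Solutions starting within $r'$ of $\mathcal X(\bar d)$ stay within $r$ while $|d(t)-\bar d|\le\delta$.

Let $d$ be constant and close to $\bar d$. By $(\ast)$, $\mathcal X(d)$ meets the closed $r$-neighborhood of $\mathcal X(\bar d)$. It has no point at distance exactly $r$, since the flow moves all such points strictly closer in a common time. It is also connected, since otherwise the basins of two compact pieces would disconnect the state space. Hence it lies inside the neighborhood. It follows that $\mathcal V$ is continuous and that $\bigcup_{d\in D}\mathcal X(d)$ is bounded. Let $K$ be the closed $1$-neighborhood of this union in the state space.

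Apply $(\ast)$ at each $\bar d\in D$ with $r=\min\{1,\eta/2\}$. Choose a time $T_{\bar d}>0$ and shrink $\delta=\delta_{\bar d}$ so that every load signal within $\delta$ of $\bar d$ brings $K$ within $r'$ of $\mathcal X(\bar d)$ at time $T_{\bar d}$. Shrink it further so that $|\mathcal V(d)-\mathcal V(\bar d)|\le\eta/2$ for $|d-\bar d|\le\delta$.

Cover $D$ by finitely many balls with centers $\bar d$ and radii $\delta_{\bar d}/2$. Let $T$ be the largest of their times, and let $\rho T$ be the smallest of their radii. Then the state $x$ satisfies

$$x(t)\in K\ \Longrightarrow\ x(t+T)\in K\ \text{ and }\ |V(t+T)-\mathcal V(d(t+T))|\le\eta .$$

Extend the solution and the load as constants to $[-T,0]$ and use induction. ∎

**Theorem 1 (Characteristics of plug-and-play controllers).** A set $\mathcal M\subset\mathbb R^n\times\mathbb R^n$ is the characteristic of a plug-and-play controller if and only if it is maximal monotone.

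*Proof. Sufficiency.* Take

$$u=RI+U,\qquad \dot U\in\mathcal M(U)-I,\tag{4}$$

where $\mathcal M(U)=\{I':(U,I')\in\mathcal M\}$. Since $G\succ0$, Minty's theorem [12] shows that exactly one point of $\mathcal M$ satisfies (2). The equilibrium is therefore unique. Let tildes denote deviations from it, and put

$$E_g=\tfrac12\big(|\tilde I|_L^2+|\tilde v|_C^2+|\tilde I_l|_{L_l}^2\big).$$

Then

$$\dot E_g=\langle\tilde U,\tilde I\rangle-|\tilde v|^2_{Z_L^{-1}}-|\tilde I_l|^2_{R_l}.\tag{5}$$

By monotonicity, $E_g+\frac12|\tilde U|^2$ is nonincreasing. Along a solution on which it is constant, $\tilde v$ and $\tilde I_l$ vanish, and (1) then gives $\tilde I=0$ and $\tilde U=0$. The invariance principle yields global asymptotic stability.

*Necessity.* Fix a grid without load buses. We claim that

$$\langle\mathcal V(d)-\mathcal V(d'),d-d'\rangle\le0\quad\text{for all }d,d'.\tag{6}$$

Supposing otherwise, we attach a resonator into which the controller pumps energy.

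*Step 1: an oscillation that gains energy.* There are $d_0$ and $\varphi$ such that $\psi(x)=\varphi^\top\mathcal V(d_0+x\varphi)$ satisfies $\psi(1)>\psi(0)$. By continuity we may take all $\varphi_i\ne0$. Integrating first in $x$ shows that, as $\alpha\to0$,

$$\int_0^1\frac1{2\pi}\int_0^{2\pi}\alpha\cos\theta\,\psi(x+\alpha\cos\theta)\,d\theta\,dx=\frac{\alpha^2}2\big(\psi(1)-\psi(0)\big)+o(\alpha^2).$$

So the inner integral is positive for some $x$ and $\alpha>0$. Put $d^*=d_0+x\varphi$ and $V^*=\mathcal V(d^*)$, and then replace $\varphi$ by $\alpha\varphi$. The function

$$g(\theta)=\cos\theta\;\varphi^\top\big(\mathcal V(d^*+\varphi\cos\theta)-V^*\big)$$

now has mean $\beta>0$.

*Step 2: the resonator.* Add load buses $1',\dots,n',+,-,0$ with the following normalized parameters, where $\mu>0$ is small.

| Bus | Capacitance | Shunt conductance |
|---|---|---|
| $i'$ | $\lvert\varphi_i\rvert$ | $\mu^2$ |
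| $+$ and $-$ | $1$ | $\mu^2$ |
| $0$ | $1$ | $1$ |

| Line | Inductance | Resistance |
|---|---|---|
| $i$ to $i'$ | $1/\lvert\varphi_i\rvert$ | $\mu^2$ |
| $i'$ to $\operatorname{sign}\varphi_i$ | $1$ | $1$ |
| $+$ to $0$, and $-$ to $0$ | $1$ | $\mu^2$ |

The physical resistances, inductances, conductances and capacitances are these values multiplied by $1/\mu$, $1/(\mu\varepsilon)$, $\mu$ and $\mu/\varepsilon$, respectively. Keep the load $d^*$ at the DGU buses. Choose the new loads so that, for $V=V^*$, the added circuit has a steady state in which the currents $j_i$ from $i$ to $i'$ vanish. The original grid then sees the load $d=d^*+j$.

Let $w$ be $\mu$ times the deviation of the new voltages from this steady state. Let $z$ collect $w$ and the deviations of the new currents, weighted by the square roots of the normalized capacitances and inductances. With primes denoting derivatives in the time $\varepsilon t$,

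$$z'=(\Sigma-Q_0-\mu^2Q_1)z+\mu H(V-V^*),\qquad j=H^\top z .$$

Here $\Sigma$ is skew-symmetric, $Q_0,Q_1\succeq0$ are diagonal, and no matrix depends on $\mu$ or $\varepsilon$.

Consider the motions with $\mu=0$ and $Q_0z\equiv0$. For these, $w_0=0$ and the lines of unit resistance carry no current. The circuit equations reduce to

$$w_-=-w_+,\qquad w_{i'}=\operatorname{sign}(\varphi_i)\,w_+,\qquad w_+''=-w_+,\qquad j=\varphi\,w_+' .$$

These motions fill a plane with coordinates $p=(w_+',w_+)$, on which $|z|^2=c|p|^2$ with $c=2+|\varphi|_1$. The plane is invariant under $\Sigma$ and lies in $\ker Q_0$. Hence its orthogonal complement is invariant under $\Sigma-Q_0$. The restriction $A_0$ to the complement is Hurwitz, by the invariance principle. Writing $\zeta$ for the component of $z$ in the complement, we obtain, for $\mu>0$,

$$
\begin{aligned}
p_1'&=-p_2+\tfrac\mu c\,\varphi^\top(V-V^*)+O(\mu^2|z|), & p_2'&=p_1+O(\mu^2|z|),\\
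\zeta'&=A_0\zeta+O(\mu|V-V^*|+\mu^2|z|), & j&=\varphi p_1+H^\top\zeta .
\end{aligned}\tag{7}
$$

*Step 3: a curve that is crossed only outwards.* For $\lambda\in[0,1]$, start the original closed loop at a fixed point of $\mathcal X(d^*)$, with $p=(0,\lambda)$ and $\zeta=0$. Then $d(0)=d^*$. Let $D$ be a closed ball containing $d^*+j$ whenever $|p|\le2$ and $|\zeta|\le1$. Put $M=1+\max_D|\mathcal V-V^*|$.

While $|p|\le2$, $|\zeta|\le1$ and $|V-V^*|\le M$, we have $|\dot d|=O(\varepsilon)$. Given $\mu$, choose $\varepsilon$ so small that Proposition 1 applies with $\eta=\mu$. Together with (7), this gives

$$|V-\mathcal V(d)|\le\mu,\qquad \zeta=O(\mu),\tag{8}$$

uniformly in time and in $\lambda$. For small $\mu$, these estimates strictly improve the assumed bounds on $V$ and $\zeta$. Hence (8) holds as long as $|p|\le2$.

Write $p=\varrho(\cos\theta,\sin\theta)$. Let $\chi$ be the periodic primitive of $g-\beta$ with $\chi(\pi/2)=0$, and let

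$$\Omega=\{p:\ \varrho^2<1+2\mu\chi(\theta)/c\}.$$

For small $\mu$, this is an open neighborhood of the origin whose closure lies in $\{|p|<2\}$. On its boundary, $\varrho=1+O(\mu)$ and $\theta'=1+O(\mu)$. By (8) and uniform continuity, also $V=\mathcal V(d^*+\varphi\cos\theta)+o(1)$ as $\mu\to0$. Hence, on the boundary,

$$\Big(\frac{\varrho^2}2-\frac\mu c\chi(\theta)\Big)'=\frac\mu c\big(g(\theta)-(g(\theta)-\beta)+o(1)\big)=\frac\mu c\big(\beta+o(1)\big).$$

Fix $\mu$ so small that this is positive. Any of our solutions that reaches $\partial\Omega$ then leaves $\overline\Omega$.

*Step 4: the contradiction.* The set of $\lambda$ for which $p$ leaves $\overline\Omega$ is open in $[0,1]$ and contains $1$. For every other $\lambda$, $p$ stays in $\Omega$ forever. This second set contains $0$, which gives an equilibrium.

The second set is open too. By Definition 1, all equilibria of the enlarged grid have $V=V^*$, and hence $z=0$. By stability, they have an open neighborhood from which $p$ never leaves $\Omega$. A solution that stays in $\Omega$ enters this neighborhood in finite time. Nearby solutions do the same without leaving $\Omega$ beforehand. We have split $[0,1]$ into two disjoint nonempty open sets, which is impossible. This proves (6).

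*Step 5: from $\mathcal V$ to $\mathcal M$.* Every $(V,I)\in\mathcal M$ is the steady state for the load $d=I-GV$. So (6) gives $\langle V-V',I-I'\rangle\le|V-V'|_G^2$ on $\mathcal M$. The grid was arbitrary, and letting $G\to0$ shows that $\mathcal M$ is monotone.

Finally, suppose that $\mathcal M\cup\{(V,I)\}$ is monotone. Let $(V',I')\in\mathcal M$ be the steady state for $d=I-GV$. Then $0\ge\langle V-V',I-I'\rangle=|V-V'|_G^2$, so $(V,I)=(V',I')$. Thus $\mathcal M$ is maximal. ∎

We now turn monotonicity into a bound on $W$. For $\mathbf 1^\top x=0$, define the earth mover's norm

$$\|x\|=\max_{V\in Y}\langle V,x\rangle=\min\Big\{\sum_k\Delta_k|f_k|:\ Bf=x\Big\}.\tag{9}$$

The two expressions agree by linear programming duality. In particular, $\|e_i-e_j\|$ is the distance from $i$ to $j$ in $\mathcal G$. For $\mathbf 1^\top a=1$, put $\operatorname{ecc}(a)=\max_i\|a-e_i\|$. Then

$$\max V-\operatorname{ecc}(a)\le\langle V,a\rangle\le\min V+\operatorname{ecc}(a)\qquad\text{for all }V\in Y.\tag{10}$$

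**Definition 4 (Critical width).** For a partition $\pi=\{t_0<\dots<t_N\}$ of $S$, the *participation factors* are

$$a_j=\frac{\sigma(t_j)-\sigma(t_{j-1})}{t_j-t_{j-1}},\qquad j=1,\dots,N.$$

The *critical width* is $W^*=\sup_\pi\Lambda(\pi)\in(0,\infty]$, where

$$\Lambda(\pi)=\operatorname{ecc}(a_1)+\sum_{j=1}^{N-1}\|a_{j+1}-a_j\|+\operatorname{ecc}(a_N).$$

Adding a point to $\pi$ replaces one $a_j$ by the endpoints of a segment containing it, which cannot decrease $\Lambda$. So for a piecewise linear path, $W^*$ is attained at the partition by its breakpoints.

**Proposition 2.** Suppose that a plug-and-play controller yields, on every admissible grid, a steady state with $V$ in the band, $s=\mathbf 1^\top I\in S$ and $\|I-\sigma(s)\|\le\eta$. Then, for every partition,

$$W\ge\Lambda(\pi)-4\eta\sum_{j=1}^N\frac1{t_j-t_{j-1}} .\tag{11}$$

*Proof.* Let $\mathcal M_0$ be the set of points of $\mathcal M$ with the three stated properties. It is compact, because maximal monotone sets are closed. We claim that for all $s\in S$ and $y\in Y$ it contains a point with $\mathbf 1^\top I=s$ and $V-y\in\mathbb R\mathbf 1$.

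By compactness, it suffices to treat interior points $s$ and $y$. Take a grid without load buses that has $G=\kappa BB^\top+\gamma\,\mathrm{Id}$ and $d=\sigma(s)-Gy$, where $\kappa,\gamma>0$. For fixed $\kappa$ and uniformly in $\gamma$,

$$V(s')=y+\frac{s'-s}{n\gamma}\mathbf 1+O(|\sigma(s')-\sigma(s)|).$$

So the grid is admissible for small $\gamma$, with $s_\pm=s\pm\sqrt\gamma$. Its steady state lies in $\mathcal M_0$ and satisfies $I-\sigma(s)=G(V-y)$. Letting $\gamma\to0$ along a subsequence gives a point of $\mathcal M_0$ with

$$I-\sigma(s)=\kappa BB^\top(V-y),$$

and hence with $\mathbf 1^\top I=s$. If $\eta=0$, the claim follows at once. Otherwise, let $\kappa\to\infty$ along a subsequence.

By the claim and (9), we can choose $(V^j,I^j)\in\mathcal M_0$ for $j=0,\dots,N$, with $V^j\in Y$ and $\mathbf 1^\top I^j=t_j$, such that

$$\langle V^j,a_j-a_{j+1}\rangle=\|a_{j+1}-a_j\|\qquad(0<j<N),$$

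and such that, for suitable indices $i$ and $i'$,

$$\langle V^0,e_i-a_1\rangle=\operatorname{ecc}(a_1),\qquad \langle V^N,a_N-e_{i'}\rangle=\operatorname{ecc}(a_N).$$

Summation by parts gives

$$\sum_{j=1}^N\langle V^j-V^{j-1},a_j\rangle=\Lambda(\pi)+V^N_{i'}-V_i^0\ge\Lambda(\pi)-W .$$

By Theorem 1, $\langle V^j-V^{j-1},I^j-I^{j-1}\rangle\le0$. By (9), replacing the two currents by $\sigma(t_j)$ and $\sigma(t_{j-1})$ changes this product by at most $4\eta$. So the $j$-th term of the sum is at most $4\eta/(t_j-t_{j-1})$, which proves (11). ∎

**Remark 2.** The resonator in Theorem 1 may be very slow and lightly damped. The bound therefore does not exclude controllers tuned to a restricted family of grids. However, a controller that makes the DGUs passive at their terminals about each steady state already has a monotone characteristic [13]. For such designs, the proof of Proposition 2 applies directly to the closure of $\mathcal M$, with no resonator and no load buses.

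## IV. Algorithm design and analysis

The design rests on a convex function that splits along the edges of $\mathcal G$.

**Proposition 3.** If $W\ge W^*$, there are Lipschitz functions $f_k,T_k:\mathbb R\to\mathbb R$ and a constant $v_0$ with the following properties.

(a) $\sigma(s)=\frac sn\mathbf 1+Bf(s)$ on $S$.

(b) $K_k(y,s)=\Delta_kT_k(s)+yf_k(s)$ is convex in $s$ whenever $|y|\le\Delta_k$.

(c) For $V\in Y$, all subgradients of the convex function

$$\Phi_V(s)=\Big(\frac{\mathbf 1^\top V}n-v_0\Big)s+\sum_kK_k\big((B^\top V)_k,s\big)$$

lie in $[\max V-V^{\max},\ \min V-V^{\min}]$.

*Proof.* Fix a partition, and let $b^j$ be a minimizing flow in (9) for $a_{j+1}-a_j$. With $B^\dagger$ the pseudoinverse, put $v_0=V^{\max}-\operatorname{ecc}(a_1)$ and

$$f(s)=B^\dagger\big(\sigma(t_0)+(s-t_0)a_1\big)+\sum_{j=1}^{N-1}[s-t_j]_+b^j,\qquad T_k(s)=\sum_{j=1}^{N-1}[s-t_j]_+|b_k^j| .$$

Then (b) holds, and (a) holds for the piecewise linear interpolant of $\sigma$. By (10), the first slope of $\Phi_V$ is

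$$\langle V,a_1\rangle-v_0\ge\max V-V^{\max},$$

and its last slope is

$$\langle V,a_N\rangle+\sum_{j=1}^{N-1}\|a_{j+1}-a_j\|-v_0\le\min V+\Lambda(\pi)-V^{\max}\le\min V-V^{\min}.$$

This gives (c). Since $\Lambda(\pi)\le W$, both $v_0$ and the Lipschitz constants are bounded independently of the partition, and the values at $t_0$ are fixed. Let the mesh tend to zero and take a locally uniform limit along a subsequence. Convexity and the bounds on the slopes are preserved, and (a) now holds for $\sigma$. ∎

These functions are computed offline from $\sigma$ and the limits. For a piecewise linear path, the computation needs one minimum-cost flow per breakpoint.

Assign each edge of $\mathcal G$ to one of its endpoints, and let $\mathcal E_i$ be the edges assigned to DGU $i$. Let $B_T$ be the incidence matrix of a spanning tree of $\mathcal G$. DGU $i$ holds a virtual voltage $U_i$ and an estimate $\hat s_i$ of the total current. Each edge holds a virtual drop $y_k$ and a virtual current $J_k$, and each tree edge holds an integrator $q_k$. For all $i$ and $k\in\mathcal E_i$, the controller is

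$$
\begin{aligned}
u_i&=R_iI_i+U_i,\\
\tau^U_i\dot U_i&=\hat s_i/n-I_i+\big(B(J+y-B^\top U)\big)_i,\\
\tau^y_k\dot y_k&\in f_k(\hat s_i)-(J+y-B^\top U)_k-N_{[-\Delta_k,\Delta_k]}(y_k),\\
\tau^J_k\dot J_k&=y_k-(B^\top U)_k,\\
\tau^s_i\dot{\hat s}_i&\in\frac{v_0-U_i}n-\sum_{k\in\mathcal E_i}\partial_sK_k(y_k,\hat s_i)-N_S(\hat s_i)-\big(B_T(q+B_T^\top\hat s)\big)_i,\\
\tau^q_k\dot q_k&=(B_T^\top\hat s)_k\qquad\text{(tree edges only).}
\end{aligned}\tag{12}
$$

Each DGU measures only its own current and communicates only with its neighbors in $\mathcal G$.

**Theorem 2 (Exact voltage band).** For any dispatch path and any drop limits, a plug-and-play controller that meets the Objective exists if and only if

$$W\ge W^*.$$

In that case, (12) is such a controller for all positive time constants $\tau$. Moreover, under (12), the following hold on every grid, admissible or not:

- every solution converges to an equilibrium;
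- the steady state has $V\in Y$ and $\mathbf 1^\top I\in S$;
- the steady-state voltage $V$ lies in the band whenever $\mathbf 1^\top I$ is interior to $S$.

*Proof.* Necessity is Proposition 2 with $\eta=0$. Now let $W\ge W^*$.

*Step 1: structure.* We use the following theorem of Rockafellar [14]. Let $K(y,s)$ be continuous, concave in $y$ and convex in $s$ on a product of nonempty compact convex sets. Then $\partial_y(-K)\times\partial_sK$, with subdifferentials taken relative to these sets, is a maximal monotone operator.

Apply this for each $i$ to $\sum_{k\in\mathcal E_i}K_k(y_k,\hat s_i)$. It shows that the terms of (12) involving $f_k$, $\partial_sK_k$ and the normal cones form the negative of a maximal monotone operator. All other terms are affine. After scaling each state by $\sqrt\tau$, the controller has the form (3).

*Step 2: equilibria.* At an equilibrium, $U=V$, $y=B^\top V$, $\hat s=s\mathbf 1$ and $J=f(s)-\nu$, with $\nu_k\in N_{[-\Delta_k,\Delta_k]}(y_k)$. The $U$-equations and the sum of the $\hat s$-equations give

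$$GV+d=I=\sigma(s)-B\nu,\qquad 0\in\partial\Phi_V(s)+N_S(s).\tag{13}$$

Conversely, every solution of (13), with $\nu$ in these normal cones, extends to an equilibrium. Indeed, distribute the subgradients among the DGUs by the sum rule. The residuals of the $\hat s$-equations then sum to zero, so they equal $B_Tq$ for some $q$.

The conditions (13) characterize the saddle points of

$$\Phi_V(s)-\tfrac12|V|_G^2-\langle d,V\rangle\qquad\text{on }Y\times S .$$

This function is continuous, convex in $s$ and strongly concave in $V$, and $S$ is compact. Hence a saddle point exists and its component $V$ is unique. Then $I=GV+d$ and $s=\mathbf 1^\top I$ are unique as well.

The equilibrium set is closed, and we check that it is bounded. The identity $\sum_k\Delta_k|\nu_k|=\langle V,\sigma(s)-I\rangle$ bounds $\nu$, and hence $J$. The subgradients of the $K_k$ are bounded. The elements of $N_S(s)$ in the $\hat s$-equations have a common sign and a bounded sum, so they are bounded too. Thus $B_Tq$ is bounded, and so is $q$, because $B_T$ is injective.

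*Step 3: convergence.* Fix any equilibrium. Let $E$ be $E_g$ plus the sum of $\frac12\tau\tilde\xi^2$ over all scalar controller states $\xi$. The couplings $I$–$U$, $U$–$\hat s$, $(U,y)$–$J$ and $\hat s$–$q$ are skew-symmetric and cancel in $\dot E$. By (5) and Step 1, for almost all $t$,

$$\dot E\le-|\tilde v|^2_{Z_L^{-1}}-|\tilde I_l|^2_{R_l}-|y-B^\top U|^2-|B_T^\top\hat s|^2 .$$

The quadratic form $E$ is the same for every equilibrium. So all solutions are bounded and the equilibrium set is stable.

Along a solution in an $\omega$-limit set, $E$ is constant and the four terms vanish. Then (1) gives $\tilde I=0$ and $\tilde U=0$. It follows that $y$, $J$ and $q$ are constant and that the entries of $\hat s$ agree. Summing the $U$-equations shows that their common value is $\mathbf 1^\top I$, which is constant. So every limit point is an equilibrium. Centering $E$ at such a point shows that the solution converges to it. In particular, (12) is plug-and-play.

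*Step 4: the objective.* By Proposition 3(c), $0\in\partial\Phi_V(s)$ implies that $V$ lies in the band. By (13), this applies whenever $s$ is interior to $S$.

Let the grid be admissible. For $s\in[s_-,s_+]$, let $\Gamma(s)$ be the subdifferential of $\Phi_{V(s)}$ at $s$. The map $\Gamma$ has a compact graph, and its values are nonempty intervals. By Proposition 3(c) and Definition 3,

$$\Gamma(s_-)\subset(-\infty,0],\qquad \Gamma(s_+)\subset[0,\infty).$$

The sets on which $\Gamma$ meets these two half-lines are closed, nonempty and cover $[s_-,s_+]$. They therefore intersect, and $0\in\Gamma(s)$ for some $s$. Then $V=V(s)$ and $\nu=0$ solve (13). By uniqueness, the steady state is $(V(s),\sigma(s))$, and $V(s)$ lies in the band. ∎

**Remark 3.** On a congested grid, (12) gives priority to the drop limits. The currents then deviate from the path by $-B\nu$ and may exceed the capacities encoded in $\sigma$. All limits concern the DGU buses at steady state.

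## V. Case studies

First suppose that the only drop limit is $|V_i-V_j|\le\Delta$ for all pairs, so that $\mathcal G$ is complete. Then $\|x\|=\frac\Delta2|x|_1$, and $\operatorname{ecc}(a)=\Delta(1-\min a)$ for $a\ge0$. A known grid needs only $W=\Delta$. Theorem 2 gives the following widths for plug-and-play control.

| Dispatch rule | $W^*/\Delta$ |
|---|---|
| Sharing in fixed proportions $a$ | $2(1-\min a)$ |
| Equal sharing, with units saturating one at a time | $1+\sum_{k=1}^{n-1}1/k$ |
| Strict merit order | $n+1$ |

In the second row, passing from $k$ active units to $k-1$ contributes $\Delta/k$, and the end terms are $(1-1/n)\Delta$ and $\Delta$. Thus capacity limits alone make the required band grow like $\log n$.

For a general $\mathcal G$, the critical width of a merit order is the length of the shortest walk that visits the units in that order, plus the eccentricities of the first and last units. In the four-unit ring of [1], the line limits give drops of $1.4$, $1.0$, $1.6$ and $1.2$ V, and the band is $6$ V wide. For these drop limits:

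- a known grid needs $2.6$ V;
- equal sharing without saturation has $W^*=2.7$ V;
- the merit order $1,2,3,4$ has $W^*=2.4+4.0+2.6=9.0$ V.

Every strict merit order has $W^*\ge2.4+3.6+2.4=8.4$ V. So none can be implemented in that band by a plug-and-play controller.

The obstruction persists when dispatch errors are tolerated.

**Theorem 3 (Narrow bands).** Consider a uniform drop limit $\Delta$ and $n$ units of capacity $1/n$ in strict merit order, with $S=[0,1]$. Let $W=m\Delta$ with $4\le m\le n/2$. Let $\eta^*$ be the infimum of those $\eta$ for which some plug-and-play controller achieves

$$V\in[V^{\min},V^{\max}]^n,\qquad \mathbf 1^\top I\in S,\qquad \tfrac12|I-\sigma(\mathbf 1^\top I)|_1\le\eta$$

at steady state on every admissible grid. (Here $V\in Y$ is not required.) Then

$$\frac1{32m}\le\eta^*\le\frac3m,$$

and the upper bound is achieved without communication.

*Proof.* For the lower bound, split the units into $N=\lfloor2m\rfloor$ consecutive blocks, each of capacity at least $1/(2N)$. The participation factors of the blocks have disjoint supports, so $\Lambda(\pi)=(N+1)\Delta$. Proposition 2, with tolerance $\eta\Delta$, gives $m\ge N+1-8\eta N^2$. Hence $\eta\ge1/(32m)$.

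For the upper bound, take equally spaced thresholds

$$V^{\max}-\Delta=\theta_1>\dots>\theta_n=V^{\min}+\Delta .$$

Let $\mathcal M$ prescribe $I_i=1/n$ for $V_i<\theta_i$, $I_i=0$ for $V_i>\theta_i$, and $I_i\in[0,1/n]$ for $V_i=\theta_i$. This relation is maximal monotone, and (4) realizes it without communication. Let $(V,I)$ be its steady state on an admissible grid.

The sets $\Theta(s)=\{t\in[\theta_n,\theta_1]:(t\mathbf 1,\sigma(s))\in\mathcal M\}$ are nonempty intervals forming a nonincreasing staircase with closed graph. Admissibility gives $\max V(s_-)\le\theta_n$ and $\min V(s_+)\ge\theta_1$. As in Step 4 of Theorem 2, there are $s',s''\in[s_-,s_+]$ with

$$t':=\max V(s')\in\Theta(s'),\qquad t'':=\min V(s'')\in\Theta(s'').$$

Put $x=V(s')-V$, so that $Gx=\sigma(s')-I$. If $x_i>0$, then $V_i<t'$, and hence $I_i\ge\sigma_i(s')$. Since the off-diagonal entries of $G$ are nonpositive,

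$$0\ge[x]_+^\top Gx\ge|[x]_+|_G^2 .$$

Thus $V(s')\le V$, and in the same way $V\le V(s'')$. Since $G\mathbf 1>0$, this implies $s'\le s''$. Hence $t''\le t'$: by the definitions if $s'=s''$, and by monotonicity of the staircase otherwise. Every $V_i$ therefore lies in $[t'-\Delta,t'+\Delta]$, which is inside the band.

Units with $\theta_i>t'+\Delta$ run at capacity, and units with $\theta_i<t'-\Delta$ are off. On all of these, $I$ agrees with $\sigma(\mathbf 1^\top I)$. At most $1+2(n-1)/(m-2)$ units remain. The error is therefore at most $\frac1{2n}+\frac1{m-2}\le\frac3m$. ∎

## VI. Conclusion

For DC grids with constant impedance and current loads, the critical width $W^*$ decides whether a dispatch rule can be implemented by plug-and-play control within a given voltage band. If $W\ge W^*$, a distributed passive controller does so without a grid model or time-scale separation. If $W<W^*$, no plug-and-play controller of the form (3) does. Constant-power loads, transient voltage limits and controllers that also measure line currents are not covered and remain open.
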